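# Admissible references for the Vertical Gradient Freeze process: an exact criterion and a speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution determines which smooth references the one-dimensional two-phase Stefan problem with constant parameters can follow from a stationary state. A sequence of linear differential operators is built from the interface trajectory and applied to the interface gradients. The reference can be realised with continuous heat flows or wall temperatures if and only if the resulting functions converge locally uniformly, and their limit is the input. It can be realised without supercooling or superheating if and only if the functions associated with the wall temperatures are nonnegative. Each phase is then described by a convergent series of nonnegative terms. No Gevrey condition is imposed. In addition, solutions without supercooling or superheating are shown to obey a speed limit which does not depend on the heater power.

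## 1. Introduction

In the Vertical Gradient Freeze (VGF) process, a semiconductor melt is solidified from a seed upwards by means of heaters at the crucible walls. The quality of the crystal depends on the motion of the interface and on the temperature gradient there. These two quantities form a flat output of the underlying two-phase Stefan problem, and a growth recipe is a reference for them.

Regarding the one-phase problem, Dunbar et al. (2003) compute the input for a reference from a power series, which converges under Gevrey bounds. Colle et al. (2023) derive controllability results from this series. Regarding the two-phase problem, the design is due to Rudolph et al. (2003), and it supplies the references for the backstepping controllers of Ecklebe et al. (2020) and Ecklebe and Gehring (2023). Ecklebe et al. (2020) name the Gevrey order as the one hard restriction on a reference.

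However, the Gevrey bounds used in these designs are only sufficient for convergence. They also do not ensure that the melt stays above the melting point and the crystal below it. In the recent tracking design of Koga and Krstic (2026) for a related one-phase model, the sign of the series is a hypothesis (their Assumption 5). Concerning necessary and sufficient conditions, Davron and Lissy (2025) describe all trackable outputs of the heat equation on a fixed interval with unconstrained $L_2$ inputs. Their transform method needs time-invariant coefficients, and Apraiz et al. (2026, Sec. 6) note that the series technique does not extend to general time-variant ones. Thus, it remained open which references the furnace can actually follow.

### 1.1 Objective and Structure

The objective of this contribution is to answer this question for references that start from a stationary state. Theorem 1 characterises those which can be realised with continuous inputs, including input bounds. Theorem 2 characterises the physically valid ones and replaces the power series by a series that converges for all of them. Theorem 3 shows that physical validity limits the speed of the interface.

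For an interface at rest, the criteria reduce to the inversion and representation theory of Hirschman and Widder (1955). The Wronskian inequalities are those of generalised absolutely monotone functions (Karlin and Ziegler, 1965), and the modes are Floquet solutions in the sense of Chow et al. (1995). Treating a determinant of solutions as a single solution on a simplex goes back to Karlin and McGregor (1959) and to Gelfand (cf. Bérard and Helffer, 2020). A related positive basis appears in Diaconis and Miclo (2009). The new ingredients are estimates for a moving interface with explicit dependence on the order of the determinant (Lemmas 1 and 2).

Section 2 introduces the model, before Section 3 states the criteria. These are proved in Section 4. Section 5 derives the speed limit, and a summary closes the paper.

## 2. Modelling

### 2.1 Plant Model

The crystal occupies $\Gamma_s<z<\gamma(t)$ and the melt $\gamma(t)<z<\Gamma_l$. With the placeholder $\circ\in\{s,l\}$ and positive constant parameters, the temperatures obey

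$$
\begin{aligned}
\partial_tT_\circ&=\alpha_\circ\partial_z^2T_\circ,\qquad T_\circ(\gamma(t),t)=T_m,\\
\rho_mL\,\dot\gamma(t)&=\lambda_s\partial_zT_s(\gamma(t),t)-\lambda_l\partial_zT_l(\gamma(t),t).
\end{aligned}\tag{1}
$$

A solution is called *physical* if $T_s\le T_m\le T_l$.

**Definition 1.** Let $I=(-\infty,t_e)$ with $0<t_e\le\infty$. A *reference* is a pair $y=(y_1,\gamma)\in C^\infty(I)^2$ which is constant for $t\le0$ and satisfies $\Gamma_s<\gamma<\Gamma_l$. A solution of (1) *realises* $y$ if it is stationary for $t\le0$, is smooth up to the interface $\gamma$ in each phase, and satisfies $\partial_zT_s(\gamma(t),t)=y_1(t)$.

Smoothness is no restriction, since classical solutions have smooth interfaces (Schaeffer, 1976). Nothing is assumed at the walls $\Gamma_\circ$ unless stated.

### 2.2 Decomposition

Let $x=|z-\gamma|$, $\ell_\circ=|\Gamma_\circ-\gamma|$, $\theta_s=T_m-T_s$ and $\theta_l=T_l-T_m$. Dropping the placeholder, each phase satisfies

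$$
\partial_t\theta=\alpha\partial_x^2\theta-\dot\ell\,\partial_x\theta\quad(0<x<\ell(t)),\qquad \theta(0,t)=0 .\tag{2}
$$

The function $g=\partial_x\theta(0,\cdot)$ is called the *gradient* of $\theta$. Realising a reference means solving the two linear problems (2) with

$$
g_s=y_1,\qquad g_l=(\lambda_sy_1-\rho_mL\dot\gamma)/\lambda_l .\tag{3}
$$

The solution is physical if and only if $\theta\ge0$ in both phases.

Two types of input are considered, each with its own numbers $\omega_k$, $k\ge1$:

- **(T)** the wall temperature $b=\theta(\ell(t),t)$, with $\omega_k=k$;
- **(F)** the scaled heat flow $b=\partial_x\theta(\ell(t),t)=\partial_zT_\circ(\Gamma_\circ,t)$, with $\omega_k=k-\tfrac12$.

The input is called *continuous* if $\theta$, and for (F) also $\partial_x\theta$, extends continuously to the wall.

The following facts on linear parabolic equations with smooth coefficients are used (Friedman, 1964). A continuous input which is constant in the remote past generates exactly one solution which is stationary there. For smooth compatible data, solutions are smooth and depend continuously in $C^\infty$ on the coefficients. A continuous distributional solution that vanishes at $x=0$ is smooth up to $x=0$. Furthermore, a solution of (2) whose gradient vanishes on a time interval vanishes on that interval (Saut and Scheurer, 1987). Hence, a reference is realised by at most one solution.

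## 3. Feedforward control

### 3.1 Modes

Fix a phase and an input type. Let the *mode* $\phi_k$ satisfy (2) with zero input and

$$
\phi_k(x,t)=(-1)^{k-1}e^{-\alpha(\omega_k\pi/\ell(0))^2t}\sin\frac{\omega_k\pi x}{\ell(0)}\qquad(t\le0).
$$

Denote its gradient by $f_k$, and let $h$ be the gradient generated by the input $b\equiv1$. These functions are obtained from well-posed forward problems which involve only $\gamma$.

With $W$ the Wronskian with respect to time, put $W_0=1$, $W_n=W(f_1,\dots,f_n)$ and

$$
\mathcal L_ng=\frac{W(f_1,\dots,f_n,g)}{W_n},\qquad Q_n=\frac{\mathcal L_ng}{\mathcal L_nh},\qquad n\ge0 .\tag{4}
$$

Lemma 1 will show that $W_n>0$ and $\mathcal L_nh>0$.

The operator $\mathcal L_n$ is the unique monic operator of order $n$ that annihilates $f_1,\dots,f_n$. Therefore $\mathcal L_n=(\partial_t+\varrho_n)\mathcal L_{n-1}$ with $\varrho_n=-\partial_t\log(W_n/W_{n-1})$. Applying this to $\mathcal L_{n-1}g=Q_{n-1}\mathcal L_{n-1}h$ yields

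$$
Q_0=\frac gh,\qquad Q_n=Q_{n-1}+\vartheta_n\dot Q_{n-1},\qquad \vartheta_n=\frac{\mathcal L_{n-1}h}{\mathcal L_nh}>0 .\tag{5}
$$

Finally, define the basis functions

$$
\psi_n(x,t)=\sum_{k=1}^{n+1}c_{nk}(t)\phi_k(x,t),\qquad\text{where}\quad\sum_{k=1}^{n+1}c_{nk}f_k^{(j)}=\delta_{jn}\quad(0\le j\le n).\tag{6}
$$

### 3.2 Main Results

In both theorems, $Q_n$ is formed in each phase from the gradient (3).

**Theorem 1.** *Let $y$ be a reference, and fix an input type for each phase. Then $y$ is realised with continuous inputs if and only if $Q_n$ converges locally uniformly on $I$ in both phases. In this case the following holds in each phase.*

*(a) The limit is the input $b$. For $t\le t_1<t_e$ and $n\ge1$,*

$$
|Q_n(t)-b(t)|\le\operatorname*{osc}_{[t-C/n,\,t]}b+Ce^{-n}\sup_{(-\infty,t]}|b|,\tag{7}
$$

*where $C$ depends only on $\alpha$, $\ell$ and $t_1$.*

*(b) The input takes its values in a given closed interval if and only if all $Q_n$ do.*

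**Theorem 2.** *Let $y$ be a reference, and use type (T) in (4) and (6). Then $y$ is realised by a physical solution if and only if, in both phases,*

$$
Q_n(t)\ge0\qquad\text{for all }n\ge0,\ t\in I .\tag{8}
$$

*In this case, and also whenever $y$ is realised with continuous inputs of either type,*

$$
\theta(x,t)=\sum_{n=0}^\infty\mathcal L_ng(t)\,\psi_n(x,t).\tag{9}
$$

*Herein $\psi_n>0$ for $0<x<\ell(t)$, and the series converges absolutely and locally uniformly on $\{0\le x<\ell(t)\}$.*

By (5) and Theorem 1, each phase is exactly an infinite cascade of first-order lags with positive time-variant time constants. For an interface at rest, $\vartheta_n=\ell^2/(\alpha\pi^2\omega_n^2)$. For $n=0$, condition (8) is the familiar requirement $y_1\ge0$, $\rho_mL\dot\gamma\le\lambda_sy_1$. The one-phase problem is the special case $y_1\equiv0$.

## 4. Convergence of the parametrisation

It suffices to treat one phase.

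### 4.1 Normal Form

Introduce

$$
\xi=\frac{\pi x}{\ell},\qquad \tau=\int_0^t\frac{\alpha\pi^2}{\ell^2}\,dt',\qquad
\theta=\sqrt{\frac{\ell(0)}{\ell}}\,\exp\Big(-\frac{\dot\ell\,(\ell-x)^2}{4\alpha\ell}\Big)\,w(\xi,\tau).
$$

As shown in Appendix A, (2) becomes

$$
\mathcal Pw:=\partial_\tau w-\partial_\xi^2w-V(\xi,\tau)w=0\quad(0<\xi<\pi),\qquad w(0,\tau)=0,\tag{10}
$$

on an interval $\tau<\tau_e$. The coefficient $V$ is smooth up to $\xi=0,\pi$ and vanishes for $\tau\le0$. No other property of $V$ is used below.

The exponential factor has value one and zero slope at the wall. Hence the *wall datum* $p$, which is $w(\pi,\cdot)$ for (T) and $\partial_\xi w(\pi,\cdot)$ for (F), equals $\mu b$. The function $\mu>0$ is smooth and constant for $\tau\le0$.

All gradients are multiplied by one positive function, and time is changed monotonically. This multiplies $W_n$ and $\mathcal L_ng$ by positive factors which do not depend on $g$. Thus $Q_n$ is unchanged, and the terms of (9) transform like $\theta$.

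From now on, the symbols of Section 3 refer to (10), and a superscript $0$ marks the case $V=0$. Fix $\tau_1\in(0,\tau_e)$ and $v$ with $|V|\le v$ for $\tau\le\tau_1$, and put $K=v\tau_1$.

### 4.2 Comparison of Determinants

Let $\Sigma_N=\{0<\xi_1<\dots<\xi_N<\pi\}$. If $w_1,\dots,w_N$ satisfy (10), then $D=\det[w_k(\xi_i,\tau)]_{i,k}$ satisfies

$$
\partial_\tau D=\Delta D+\Big(\sum_{i=1}^NV(\xi_i,\tau)\Big)D\quad\text{in }\Sigma_N\tag{11}
$$

and vanishes on all faces except $\xi_N=\pi$. On that face, its wall datum is its value for (T) and its outer normal derivative for (F). The comparison principle holds for this problem. For (F) it follows from Hopf's lemma, since the edges of the last face belong to the other faces.

Wronskians arise when points coalesce at the interface. Let $g_k$ be the gradient of $w_k$ and $n\in\{N-1,N\}$. By Appendix B, for $\xi_i=i\epsilon$ ($i\le n$) and $\epsilon\downarrow0$,

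$$
\epsilon^{-n^2}D\to a_n\widetilde D .\tag{12}
$$

Herein, $\widetilde D$ results from $D$ by replacing its first $n$ rows with $(g_k^{(j)})_k$, $j=0,\dots,n-1$. The constant $a_n>0$ depends only on $n$.

Let $S_n=\sum_{k>n}e_k/\omega_k^2$, where the $e_k$ are independent exponential random variables with mean one.

**Lemma 1.** *All $W_n$ are positive. Let $g$ be generated by a continuous wall datum $p\ge0$ which is constant in the remote past. Then, for $\tau\le\tau_1$,*

$$
e^{-(2n+1)K}c_n\,\mathbb E\,p(\tau-S_n)\le\mathcal L_ng(\tau)\le e^{(2n+1)K}c_n\,\mathbb E\,p(\tau-S_n),\tag{13}
$$

*where $c_n>0$ depends only on $n$ and the input type. In particular, $\mathcal L_nh>0$.*

*Proof.* Let $H_N=\det[\phi_k(\xi_i,\tau)]_{i,k\le N}$ with $H_0=1$, and put $X=\sin^2(\xi/2)$. The mode $\phi_k^0$ equals $e^{-\omega_k^2\tau}\sin(\omega_1\xi)$ times a polynomial in $X$ of degree $k-1$ with positive leading coefficient. Hence $H_N^0$ is a positive multiple of

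$$
\prod_i\sin(\omega_1\xi_i)\prod_{i<j}(X_j-X_i)>0,
$$

and $W_N^0>0$ by (12). The functions $e^{\pm Nv\tau}H_N^0$ are a supersolution and a subsolution of (11), and $H_N=H_N^0$ for $\tau\le0$. Thus

$$
e^{-Nv\tau}H_N^0\le H_N\le e^{Nv\tau}H_N^0\qquad(0\le\tau\le\tau_1).\tag{14}
$$

By (12), the same bounds relate $W_N$ to $W_N^0$. In particular, $W_N>0$.

Next, let $w$ be the solution generated by $p$. Let $N=n+1$ and let $D$ be the determinant of $\phi_1,\dots,\phi_n,w$. Form $D^0$ with the same $p$. Expansion along the last row shows that the wall data of $D$ and $D^0$ are $pH_n$ and $pH_n^0$.

In the remote past, $w=c\xi$ with $c\ge0$. The quotient $\xi/\sin(\omega_1\xi)$ equals

$$
\frac{\arcsin\sqrt X}{\sqrt{X(1-X)}}\quad\text{for (T)},\qquad\frac{2\arcsin\sqrt X}{\sqrt X}\quad\text{for (F)} .
$$

Both functions have positive Taylor coefficients in $X$, and hence positive divided differences on $(0,1)$. Therefore $D^0\ge0$ in the remote past, and by comparison at all times. Since $D=D^0$ for $\tau\le0$, a further comparison, using (14) for the wall data, gives

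$$
e^{-Nv\tau}D^0\le D\le e^{Nv\tau}D^0\qquad(0\le\tau\le\tau_1).
$$

Letting all points coalesce and dividing by $W_n$ shows that $\mathcal L_ng$ lies between $e^{\pm(2n+1)K}\mathcal L_n^0g^0$.

Finally, for $V=0$ the transfer function from $p$ to $g^0$ is $\sqrt s/\sinh(\pi\sqrt s)$ for (T) and $1/\cosh(\pi\sqrt s)$ for (F). Both have the form $c_0\prod_k(1+s/\omega_k^2)^{-1}$, so that $g^0(\tau)=c_0\mathbb E\,p(\tau-S_0)$. The operator $\mathcal L_n^0=\prod_{k\le n}(\partial_\tau+\omega_k^2)$ cancels the first $n$ factors. This gives $\mathcal L_n^0g^0(\tau)=c_n\mathbb E\,p(\tau-S_n)$. ∎

### 4.3 Proof of Theorem 1

Write $Q_n[b]$ for the quotient (4) of the gradient generated by an input $b$. The map $b\mapsto Q_n[b](\tau)$ is linear, depends only on the past of $b$, and sends $1$ to $1$. By Lemma 1 with $p=\mu b$, it preserves order.

Since $\sum_{k>n}\omega_k^{-2}\le1/n$ and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le\frac12$,

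$$
\mathbb E\,e^{n^2S_n/2}=\prod_{k>n}\Big(1-\frac{n^2}{2\omega_k^2}\Big)^{-1}\le e^n,\qquad\text{so}\qquad
\mathbb P(S_n\ge\delta)\le e^{n-n^2\delta/2}.
$$

Fix $\tau\le\tau_1$ and $\delta=(8K+4)/n$. Let $\chi$ be continuous with values in $[0,1]$, equal to one before $\tau-2\delta$ and to zero after $\tau-\delta$. Applying (13) to $\mu\chi$ and to $\mu$ yields

$$
Q_n[\chi](\tau)\le\frac{\max\mu}{\min\mu}\,e^{(4n+2)K}\,\mathbb P(S_n\ge\delta)\le Ce^{-n},
$$

with the extrema taken over $(-\infty,\tau_1]$. On $(-\infty,\tau]$ one has

$$
|b-b(\tau)|\le\operatorname*{osc}_{[\tau-2\delta,\tau]}b+2\chi\sup_{(-\infty,\tau]}|b| .
$$

Applying $Q_n[\cdot](\tau)$ proves (7), as the change of time is bi-Lipschitz up to $\tau_1$. Hence $Q_n[b]\to b$ locally uniformly for continuous $b$. This proves necessity and (a). Statement (b) follows from order preservation and convergence.

Conversely, let the $Q_n$ formed from $g$ converge locally uniformly to $b$. For $t\le0$ they all equal one constant, so $b$ is continuous and constant for $t\le0$. The differences $R_n=Q_n-Q_n[b]$ vanish for $t\le0$ and tend to zero uniformly on each $[0,t_1]$. By (5),

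$$
\vartheta_n\dot R_{n-1}=R_n-R_{n-1},\qquad\text{hence}\qquad\max_{[0,t_1]}|R_{n-1}|\le\max_{[0,t_1]}|R_n| .
$$

Thus $R_0=0$, which means that $b$ generates $g$. ∎

### 4.4 Basis Functions

For the rest of this section the type is (T). For $V=0$, (6) gives

$$
\psi_n^0(\xi)=\frac{4^n}{(2n+1)!}\,\sin\xi\,\sin^{2n}\frac\xi2 ,\tag{15}
$$

because this function lies in the span of $\sin\xi,\dots,\sin(n+1)\xi$ and begins with $\xi^{2n+1}/(2n+1)!$. The bound (14) would compare $\psi_n$ with $\psi_n^0$ only up to an exponential factor, which does not give convergence up to the wall. The next lemma shows that the loss is merely polynomial.

**Lemma 2.** *For $\tau\le\tau_1$, $0<\xi<\pi$ and $N=n+1$,*

$$
B_N^{-1}\le\frac{\psi_n(\xi,\tau)}{\psi_n^0(\xi)}\le B_N,\qquad B_N=3\,(24N^2)^{2v}.
$$

*Proof.* The Dirichlet heat kernel of $\Sigma_N$ is

$$
G_\delta(\boldsymbol\xi,\boldsymbol\eta)=\Big(\frac2\pi\Big)^N\sum_{1\le k_1<\dots<k_N}e^{-\delta\sum_jk_j^2}\det[\sin k_j\xi_i]\,\det[\sin k_j\eta_i].
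$$

Write $k_j=j+\nu_j$ with $0\le\nu_1\le\dots\le\nu_N$, and put $m=\sum_j\nu_j$. By Weyl's formula, $\det[\sin k_j\xi_i]/\det[\sin j\xi_i]$ is the character of the irreducible representation of the compact symplectic group of rank $N$ with highest weight $(\nu_N,\dots,\nu_1)$. This representation is contained in $(\mathbb C^{2N})^{\otimes m}$ (Fulton and Harris, 1991, §§17.3, 24.2). Hence the quotient has modulus at most $(2N)^m$.

Chebyshev's sum inequality gives

$$
\sum_j(k_j^2-j^2)\ge2\sum_jj\nu_j\ge(N+1)m .
$$

There are at most $2^m$ sequences $\nu$ for each $m$. Thus, relative to the term $m=0$, all other terms together have modulus at most

$$
\sum_{m\ge1}\big(8N^2e^{-(N+1)\delta}\big)^m=\frac12\qquad\text{for}\quad\delta=\frac{\log(24N^2)}{N+1}.
$$

Since $H_N>0$, comparison on $[\tau-\delta,\tau]$ places $H_N(\cdot,\tau)$ between

$$
e^{\pm Nv\delta}\int_{\Sigma_N}G_\delta(\cdot,\boldsymbol\eta)\,H_N(\boldsymbol\eta,\tau-\delta)\,d\boldsymbol\eta .
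$$

The term $m=0$ contributes a positive multiple of $H_N^0$ to this integral. Therefore, at time $\tau$,

$$
\sup_{\Sigma_N}\frac{H_N}{H_N^0}\le3e^{2Nv\delta}\inf_{\Sigma_N}\frac{H_N}{H_N^0}\le B_N\inf_{\Sigma_N}\frac{H_N}{H_N^0}.
$$

If $n$ points coalesce and $\xi_N=\xi$, then (12) and Cramer's rule show that $H_N/H_N^0$ tends to $W_N\psi_n/(W_N^0\psi_n^0)$. If all $N$ points coalesce, it tends to $W_N/W_N^0$. Dividing these two limits proves the claim. ∎

### 4.5 Proof of Theorem 2

*Necessity.* Let $w\ge0$ have the gradient $g$. If $w$ is continuous at the wall, (8) follows from Lemma 1. In general, apply this to $w(r\xi,r^2\tau)$ with $r<1$, which solves (10) with the coefficient $r^2V(r\xi,r^2\tau)$. As $r\uparrow1$, the coefficient, the modes and the gradient converge in $C^\infty$ on compact sets. Since $W_n>0$, the inequality $\mathcal L_ng\ge0$ passes to the limit.

*Partial sums.* Let $g$ be smooth and $n\ge1$. Define $w_n=\sum_{k\le n}d_k(\tau)\phi_k$ by

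$$
\sum_{k\le n}d_kf_k^{(j)}=g^{(j)}\qquad(0\le j<n).\tag{16}
$$

In particular, $w_n$ has the gradient $g$ and vanishes at both ends. Moreover,

$$
w_n=\sum_{j<n}\mathcal L_jg\,\psi_j,\qquad\mathcal Pw_n=\mathcal L_ng\,\psi_{n-1}.\tag{17}
$$

For the first identity, note that (16) is equivalent to $\sum_kd_k\mathcal L_jf_k=\mathcal L_jg$ for $j<n$. On the other hand, $\sum_kc_{ik}\mathcal L_jf_k=\delta_{ij}$. This follows from (6) for $j\le i$, and from $\mathcal L_jf_k=0$ for $j>i$. Hence both sides have the same coefficients.

For the second identity, differentiating (16) gives $\sum_k\dot d_kf_k^{(j)}=0$ for $j<n-1$ and

$$
\sum_k\dot d_kf_k^{(n-1)}=g^{(n)}-\sum_kd_kf_k^{(n)}=\mathcal L_ng .
$$

Thus $\mathcal Pw_n=\sum_k\dot d_k\phi_k=\mathcal L_ng\,\psi_{n-1}$.

*Sufficiency.* Assume (8). By (17) and Lemma 2, $w_{n+1}$ is a supersolution of (10), and $w_{n+1}\ge\mathcal L_ng\,\psi_n\ge0$.

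Fix $\delta>0$ with $\tau_1+\delta<\tau_e$. At time $\delta$, the Dirichlet heat kernel of $(0,\pi)$ is bounded below by a positive multiple of $\sin\xi\sin\eta$. Comparison therefore gives, for $\tau\le\tau_1$,

$$
w_{n+1}(\xi,\tau+\delta)\ge c\,\sin\xi\;\mathcal L_ng(\tau)\int_0^\pi\psi_n(\eta,\tau)\sin\eta\,d\eta ,
$$

with $c>0$ independent of $n$ and $\tau$. The slope of the left side at $\xi=0$ is $g(\tau+\delta)$, which is bounded independently of $n$. Furthermore,

$$
\frac1{2n+1}\le\frac{4^n(n!)^2}{(2n+1)!}\le1,\qquad\int_0^\pi\sin^2\eta\,\sin^{2n}\frac\eta2\,d\eta\ge c'(n+1)^{-3/2}.
$$

Together with (15) and Lemma 2, this yields a constant $C$ such that, for $\tau\le\tau_1$,

$$
0\le\mathcal L_ng\le(n+2)^C(n!)^2,\qquad0\le\mathcal L_ng\,\psi_n\le(n+2)^C\sin\xi\,\sin^{2n}\frac\xi2 .\tag{18}
$$

Hence $w_n$ converges locally uniformly on $0\le\xi<\pi$ to a function $w\ge0$. The same estimates show that $\mathcal Pw_n=\mathcal L_ng\,\psi_{n-1}$ tends to zero locally uniformly. Thus $w$ solves (10) and is smooth up to $\xi=0$.

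By (18), $w=g\psi_0+O(\xi^3)$, where $\psi_0=\phi_1/f_1$. So the gradient of $w$ is $g$. For $\tau\le0$ the terms equal $(n!)^2g(0)\psi_n^0$, so $w$ is stationary there. This proves sufficiency, and (9) follows from uniqueness.

Finally, a solution with a continuous input of either type has a continuous wall temperature. Applying the result to the positive and negative parts of this temperature gives (9) with absolute convergence. ∎

## 5. Speed limit

The criteria above treat the phases separately once $y$ is given. Their coupling also restricts $\gamma$ alone, whichever gradient is chosen.

Consider a physical solution and put $\beta=\lambda_\circ(T_\circ-T_m)$ and $A(t)=\sup_z|\beta(z,t)|$. The initial state is $\beta=q_0(z-\gamma(0))$. Fix levels $\Gamma_s<z_-<z_+<\Gamma_l$, and let

$$
d=z_+-z_-,\qquad\Delta\Gamma=\Gamma_l-\Gamma_s,\qquad\bar\alpha=\max\{\alpha_s,\alpha_l\},
$$

$$
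\kappa=\max\Big\{\frac{\pi^2\alpha_s}{(z_--\Gamma_s)^2},\frac{\pi^2\alpha_l}{(\Gamma_l-z_+)^2}\Big\}.
$$

A *crossing* is a time interval during which $\gamma$ passes from one of the two levels to the other and otherwise lies strictly between them.

**Theorem 3.** *Let a physical solution realise a reference with $q_0>0$ and $\gamma(0)\le z_-$. If $[0,t_1]\subset I$ contains exactly $J\ge1$ crossings, then*

$$
\log\frac{\pi A(t_1)}{q_0d}\ \ge\ \frac{d^2J^2}{16\bar\alpha t_1}-J\log\frac{2\Delta\Gamma}{d}-2\kappa t_1 .\tag{19}
$$

*Proof.* By moving the walls slightly inwards and passing to the limit, $\beta$ may be assumed continuous at the walls.

*Stored heat persists.* On $\gamma(t)<z_1<z_2<\Gamma_l$, the function

$$
(\Gamma_l-z_1)\beta(z_2,t)-(\Gamma_l-z_2)\beta(z_1,t)
$$

solves a heat equation and is nonnegative on the parabolic boundary. Hence $\beta/(\Gamma_l-z)$ is nondecreasing in the melt.

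Suppose that $\gamma\le z_+$ on $[t',t]$. Use this monotonicity at time $t'$, together with $\sin u\le\pi-u$ on $[0,\pi]$. Comparison on $(z_+,\Gamma_l)$ then gives

$$
\beta(z,t)\ge\frac{\beta(z_+,t')}{\pi}\,e^{-\kappa(t-t')}\sin\frac{\pi(z-z_+)}{\Gamma_l-z_+}.\tag{20}
$$

The mirrored estimate holds for $-\beta$ on $(\Gamma_s,z_-)$.

*Each fast crossing amplifies.* Denote the crossings by $[r_j,s_j]$, and put $\delta_j=s_j-r_j$. They alternate in direction, and the first one is upward. Let $M_j$ be the maximum of $|\beta|$ during the $j$-th crossing at the level where it starts. Put $r_0=0$ and $M_0=q_0d\le\beta(z_+,0)$.

Let the $j$-th crossing be upward; the other case is symmetric. Then $\gamma\le z_+$ on $[r_{j-1},s_j]$. By (20), the slope $q_l$ of $\beta$ on the melt side of the interface at time $s_j$ satisfies

$$
q_l\ge\frac{M_{j-1}}{\Delta\Gamma}\,e^{-\kappa(s_j-r_{j-1})}.
$$

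The solid region $z_-\le z\le\gamma(t)$, $r_j\le t\le s_j$, starts from a single point. Thus, for every $\zeta>0$, the maximum principle gives

$$
-\beta(z,t)\le M_je^{\alpha_s\zeta^2(t-r_j)}\frac{\sinh\zeta(z_+-z)}{\sinh\zeta d}
$$

in this region. Both sides vanish at $(z_+,s_j)$. With $u/\sinh u\le2e^{-u/2}$ and $\zeta=d/(4\bar\alpha\delta_j)$, the slope on the crystal side obeys

$$
q_s\le\frac{2M_j}{d}\,e^{-d^2/(16\bar\alpha\delta_j)}.
$$

Since $\dot\gamma(s_j)\ge0$, the Stefan condition gives $q_l\le q_s$. Therefore

$$
\log\frac{M_j}{M_{j-1}}\ge\frac{d^2}{16\bar\alpha\delta_j}-\log\frac{2\Delta\Gamma}d-\kappa(s_j-r_{j-1}).\tag{21}
$$

*Summation.* Until $t_1$, the interface does not return to the level where the last crossing started. Hence (20) or its mirror image gives $\pi A(t_1)\ge M_Je^{-\kappa(t_1-r_J)}$. Summing (21) and using

$$
\sum_j\frac1{\delta_j}\ge\frac{J^2}{t_1},\qquad t_1-r_J+\sum_j(s_j-r_{j-1})=t_1+\sum_j\delta_j\le2t_1
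$$

proves (19). ∎

**Corollary 1.** *Consider physical solutions as in Theorem 3.*

*(a) A transition from the stationary state at $z_-$ to the one at $z_+$ with the same crystal gradient takes at least the time $t_*>0$ defined by*

$$
\frac{d^2}{16\bar\alpha t_*}=2\kappa t_*+\log\frac{2\pi\Delta\Gamma^2}{d^2}.
$$

*(b) If $t_e=\infty$ and the temperature is bounded, then $\limsup_{t_1\to\infty}J/t_1$ is at most the positive root $f$ of*

$$
\frac{d^2f^2}{16\bar\alpha}=f\log\frac{2\Delta\Gamma}d+2\kappa .
$$

*Proof.* For (a), insert $A(t_1)\le q_0\Delta\Gamma$ in (19) and divide by $J^2\ge1$. For (b), divide (19) by $t_1$. ∎

Neither limit depends on the heater power, the gradient or the latent heat. In particular, a transition as in (a) that is faster than $t_*$ violates (8), whatever its Gevrey order. This remains true when the gradient is so large that the condition for $n=0$ holds. For the linear heat equation with nonnegative controls, a waiting time of this kind was found by Lohéac et al. (2017).

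**Remark 1.** The order $J^2/t_1$ in (19) is sharp for fast crossings. For smooth wall temperatures strictly below and above $T_m$, respectively, a global physical solution exists, and solutions are ordered by their data (Cannon et al., 1976; Meirmanov, 1992).

Divide $[0,t_1]$ into slots of small length $\delta=t_1/J$, and let $c=4\Delta\Gamma/\delta$. Suppose that $|\beta|\le M$ at the start of a slot, where $M\ge\rho_mL\bar\alpha$. Keep the top value of $\beta$ fixed, and lower the bottom value to $-Me^{C/\delta}$ during the first half of the slot. In the second half, compare with the travelling wave solution

$$
\bar\beta=\begin{cases}2M\big(1-e^{-c(z-\sigma)/\alpha_l}\big),&z\ge\sigma,\\ \alpha_s(2M/\alpha_l+\rho_mL)\big(1-e^{-c(z-\sigma)/\alpha_s}\big),&z\le\sigma,\end{cases}
$$

whose front $\sigma$ starts at $\Gamma_s-\alpha_l/c$ and has speed $c$. For a constant $C$ depending only on the geometry and the diffusivities, $\bar\beta\ge\beta$ holds initially and at both walls until $\sigma=z_+$. Hence $\gamma$ reaches $z_+$ within the slot. Alternating the roles of the phases gives at least $J$ crossings with

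$$
A(t_1)\le\max\{A(0),\rho_mL\bar\alpha\}\,e^{CJ^2/t_1}.
$$

## 6. Conclusion and outlook

In this contribution, the references that the one-dimensional VGF model can follow from a stationary state have been characterised exactly. Continuity of the inputs, input bounds and physical validity all translate into properties of the sequences (5). Physical validity also limits transition times and crossing frequencies, independently of the heater power.

The proofs of Theorems 1 and 2 apply to (10) with any smooth coefficient $V$ that vanishes for negative times. They thus also give a flat parametrisation of time-variant reaction-diffusion equations whose coefficient belongs to no Gevrey class.

The criteria involve infinitely many functions, which depend on the past of the interface. Their numerical evaluation, the exact minimal transition time and the use of (9) in feedback design remain open.

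## Appendix A. Normal form

In terms of the wall distance $\eta=\ell-x$, equation (2) reads $\partial_t\theta=\alpha\partial_\eta^2\theta$. Insert $\theta=e^\Phi w$ with $\xi=\pi(1-\eta/\ell)$ and

$$
\Phi=\frac12\log\frac{\ell(0)}\ell-\frac{\dot\ell\,\eta^2}{4\alpha\ell}.
$$

The terms with $\partial_\xi w$ cancel, because $\partial_t\xi=\pi\eta\dot\ell/\ell^2=2\alpha\,\partial_\eta\Phi\,\partial_\eta\xi$. The coefficient of $w$ is

$$
\alpha\big(\partial_\eta^2\Phi+(\partial_\eta\Phi)^2\big)-\partial_t\Phi=\frac{\ddot\ell\,\eta^2}{4\alpha\ell}.
$$

Division by $\dot\tau=\alpha\pi^2/\ell^2$ gives (10) with

$$
V=\frac{\ell^3\ddot\ell}{4\alpha^2\pi^4}(\pi-\xi)^2 .
$$

## Appendix B. Coalescing points

Let $w$ satisfy (10) with gradient $g$. The derivatives $u_i=\partial_\xi^iw(0,\cdot)$ obey $u_0=0$, $u_1=g$ and

$$
u_{i+2}=\dot u_i-\sum_{m=0}^i\binom im\partial_\xi^{i-m}V(0,\cdot)\,u_m .
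$$

By induction, $u_{2j}$ and $u_{2j+1}-g^{(j)}$ are linear combinations of $g,\dots,g^{(j-1)}$ whose coefficients depend only on $V$. Hence, at a fixed time, Taylor's formula reads

$$
w(\xi)=\sum_{j<n}g^{(j)}P_j(\xi)+O(\xi^{2n+1}),\qquad P_j(\xi)=\frac{\xi^{2j+1}}{(2j+1)!}+O(\xi^{2j+2}),
$$

with polynomials $P_j$ that do not depend on $w$.

The matrix $E=[P_j(i\epsilon)]$, with $1\le i\le n$ and $0\le j<n$, equals

$$
E=\big(E_0+O(\epsilon)\big)\operatorname{diag}(\epsilon^{2j+1}),\qquad E_0=\Big[\frac{i^{2j+1}}{(2j+1)!}\Big].
$$

Its determinant is $\epsilon^{n^2}(a_n+O(\epsilon))$, where $a_n=\det E_0>0$ by Vandermonde's formula. Multiplying the first $n$ rows of $D$ by $E^{-1}$ turns them into the rows $(g_k^{(j)})_k$, up to $O(\epsilon^2)$. This proves (12).
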